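\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{A Sample-Path Analysis of Monte Carlo Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Monte Carlo Tree Search (MCTS) with a polynomial exploration bonus in a discounted Markov decision process. Shah, Xie and Xu showed that after $n$ simulations of depth $H$, its expected output is within $\gamma^H\eps_0+O(n^{\eta-1})$ of the optimal value. Here $\gamma$ is the discount factor, $\eps_0$ is the error at the leaves, and $\eta\in[1/2,1)$ is a parameter of the bonus. Their proof carries a concentration inequality up the tree, with new exponents and constants at each level.

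We give a short proof in which the induction is deterministic. If the averages at the children of a node are accurate after $\tau$ visits, then the average at the node is accurate after $O(\tau^{1/\eta})$ visits. This follows from one comparison of two indices. The only probability inequality needed is Hoeffding's, applied to the independent rewards. The proof covers every $\eta\in(0,1)$, all positive exploration constants, and ties between optimal actions.
\end{abstract}

\section{Introduction}

Monte Carlo Tree Search (MCTS) estimates the value of a state by simulating paths in a look-ahead tree and averaging their returns. In the UCT algorithm of \citet{ks}, each node chooses its action by a bandit rule, which adds an exploration bonus to the average return of each action. These returns depend on the learning that takes place further down the tree. They are therefore neither independent nor identically distributed, and the usual bandit analysis does not apply.

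\citet{sxx} proved a convergence rate for MCTS with a polynomial bonus. They treat the bonus as the width of a confidence interval. Each level of the tree must then supply a tail bound for the level above, and most of their proof is spent establishing these bounds. This paper asks two questions:
\begin{itemize}
\item Can the rate be proved without any concentration inequality for the dependent returns?
\item Which properties of the bonus does the rate require?
\end{itemize}

\subsection{Our contributions}

We give a self-contained proof of the main theorem of \citet[Theorem~1]{sxx}. It has two parts.

\medskip
\noindent{\bf A deterministic bandit bound.}
We use two properties of the bonus. In round $t$, it is small for an arm with many more than $t^\eta$ plays, and it exceeds the whole range of the rewards for an arm with many fewer. Suppose that the average of each arm is accurate from its $\tau$th play onward. After order $\tau^{1/\eta}$ rounds, an optimal arm has either an accurate average or an overwhelming bonus, and in both cases its index is high. Hence a suboptimal arm is played $O(n^\eta+\tau^{1/\eta})$ times in $n$ rounds, and the overall average is accurate after $O(\tau^{1/\eta})$ rounds. See Theorem~\ref{thm:mab}.

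\medskip
\noindent{\bf The rate from a fixed accuracy.}
We apply this bound at every node, on each sample path, at an accuracy that does not depend on $n$. A fixed accuracy is enough because the bias at the root is exactly a weighted count of suboptimal moves. The randomness in the resulting bound is a power of a single variable: the number of samples after which all the raw reward averages stay accurate. This variable has finite moments of every order. See Theorem~\ref{thm:mcts}.

\medskip
\noindent{\bf What is no longer needed.}
The proof has no tail estimate at an internal node and no union bound over rounds. It needs no recursive tuning of the bonus, and no assumption that optimal actions are unique. Polynomial concentration follows from the argument afterwards (Appendix~\ref{app:conc}). We do not treat the separate result of \citet{sxx} on combining MCTS with supervised learning.

\subsection{Related work}

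The proof of \citet{sxx} extends the analysis of upper confidence bounds \citep{acf,ams} to non-stationary arms. It consists of their Theorem~3 and Lemmas~1--7. It assumes a unique optimal action at each node, a restriction emphasized by \citet{chang}. Later analyses also pass polynomial tail bounds from children to parents, and they cover settings that we do not: stochastic transitions \citep{dmk,comer}, risk-aware objectives \citep{santos}, and search on graphs \citep{tran}. The last of these, which uses power-mean backups, already allows an arbitrary exploration constant.

Polynomial bonuses in trees go back to \citet{cm}. \citet{act} use the exploration that such a bonus forces to prove consistency and polynomial rates under progressive widening, by an induction on high-probability estimates. \citet{li} use a forced-exploration bound on individual histories for a cost-aware variant of UCT.

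The closest precedent for our bandit bound is \citet[Proposition~2]{ck}. For the bonus $g(t)/u$, where $u$ counts the plays of an arm, they show that a suboptimal arm is played $O(g(n))$ times, up to an almost surely finite additive term. They observe that only convergence of the sample means is used. Part~A of Theorem~\ref{thm:mab} is a quantitative statement of this kind. What we add is that the additive term is polynomial in the time the arms take to become accurate, and that the collected rewards inherit the hypothesis. These two facts allow us to iterate the bound and then take expectations.

The remaining tools are standard. Random times after which all empirical means are accurate are common in best-arm identification \citep{qkr,bja}. Drawing the rewards in advance and decomposing regret by gaps are textbook devices \citep[Chapter~4]{ls}. The telescoping sum in Section~\ref{ssec:finish} is a form of the performance difference identity \citep{kl}.

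\subsection{Organization}

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:mcts} gives the algorithm and the main theorem. Section~\ref{sec:mab} states the bandit bound, and Sections~\ref{sec:proofmab} and~\ref{sec:proofmcts} contain the proofs. The appendices discuss concentration and sharpness, and are not used in the proof of the main theorem.

\section{Setup and Problem Statement}\label{sec:setup}

\subsection{Formal Setup}

Consider a Markov decision process with state space $\mS$, action set $\mA$ and discount factor $\gamma\in(0,1)$.

\begin{assumption}\label{assu}
There are $K<\infty$ actions. Taking action $a$ in state $s$ leads to a deterministic state $s\circ a$. It yields a reward in $[-R_{\max},R_{\max}]$, drawn independently each time from a distribution that depends only on $(s,a)$ and has mean $r(s,a)$.
\end{assumption}

We wish to estimate the optimal value $V^*(s)$ of a query state $s$. We are given an approximation $\hat V$ with $\eps_0=\|\hat V-V^*\|_\infty<\infty$. Put $R=R_{\max}/(1-\gamma)+\eps_0$, so that
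\begin{equation}\label{eq:R}
\|\hat V\|_\infty\le R\qquad\text{and}\qquad R_{\max}+\gamma R\le R.
\end{equation}

\subsection{Value Function Iteration}

Let $V^{(0)}=\hat V$ and $V^{(k+1)}(s)=\max_a\{r(s,a)+\gamma V^{(k)}(s\circ a)\}$. By the Bellman equation, $V^*$ is a fixed point of this iteration. Since $|\max f-\max g|\le\max|f-g|$, each step multiplies the distance to $V^*$ by at most $\gamma$. Thus
\begin{equation}\label{eq:vi}
\|V^{(H)}-V^*\|_\infty\le\gamma^H\eps_0.
\end{equation}

\section{Monte Carlo Tree Search}\label{sec:mcts}

\subsection{Algorithm}

The nodes of the search tree are the strings $x$ of actions of length $|x|\le H$. The root is the empty string $\varnothing$, and $s_x$ is the state reached from $s$ by following $x$. The edge $e=(x,a)$ joins $x$ to its child $xa$. Let $\mE$ be the finite set of edges.

A simulation follows a path $x_0,\dots,x_H$ from the root to a leaf, along edges $e_0,\dots,e_{H-1}$, and receives rewards $\rho_0,\dots,\rho_{H-1}$. Its \emph{returns} are
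\begin{equation}\label{eq:return}
G_H=\hat V(s_{x_H}),\qquad G_h=\rho_h+\gamma G_{h+1}\quad(0\le h<H).
\end{equation}
They lie in $[-R,R]$ by \eqref{eq:R}. The return $G_h$ is recorded at the node $x_h$ and, if $h<H$, at the edge $e_h$. At a node $x$ of depth $h<H$ that has been visited $t$ times before, the simulation takes an action $a$ that maximizes the index
\begin{equation}\label{eq:index}
\big(\text{average of the returns recorded at }(x,a)\big)+c_{h+1}\Big(\frac{t^\eta}{u}\Big)^{q}.
\end{equation}
Here $u$ is the number of earlier uses of $(x,a)$, and the index is $+\infty$ if $u=0$. Ties are broken by any rule that does not look at future rewards. The output $\hat V_n(s)$ is the average of the returns at the root over $n$ simulations.

\subsection{Analysis}

\begin{thm}\label{thm:mcts}
Let Assumption~\ref{assu} hold. Let $H\ge1$, $0<\eta<1$, $q>0$ and $c_1,\dots,c_H>0$. For each query state $s$ there are finite constants $C_1,C_2$ such that, for all $n\ge1$,
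\begin{equation}\label{eq:main}
0\le V^{(H)}(s)-\E[\hat V_n(s)]\le C_1n^{\eta-1}+C_2n^{-1}.
\end{equation}
Consequently,
\[
\big|\E[\hat V_n(s)]-V^*(s)\big|\le\gamma^H\eps_0+O(n^{\eta-1}).
\]
\end{thm}

This contains Theorem~1 of \citet{sxx}. The procedure above is their Algorithm~1, with statistics kept for each node of the tree as in their Section~7. Their bonus for an edge into depth $h$ is
\[
\frac{(\beta^{(h)})^{1/\xi^{(h)}}\,t^{\alpha^{(h)}/\xi^{(h)}}}{u^{1-\eta}},
\qquad\text{where}\quad \frac{\alpha^{(h)}}{\xi^{(h)}}=\eta(1-\eta)\quad\text{and}\quad\frac12\le\eta<1.
\]
(For $h=H$, this ratio is specified in their Section~7.2.) This is \eqref{eq:index} with $q=1-\eta$ and $c_h=(\beta^{(h)})^{1/\xi^{(h)}}$. They assert the bound for some choice of the $\beta^{(h)}$, and Theorem~\ref{thm:mcts} gives it for every positive choice. In particular, the bonus $c\,t^{1/4}/u^{1/2}$ gives the rate $O(n^{-1/2})$ for every $c>0$.

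As in their proof, the constants depend on the gaps between action values in the tree rooted at $s$. Appendix~\ref{app:sharp} shows that, for their bonus, this dependence cannot be removed and the exponent $\eta-1$ cannot be improved.

\section{Non-stationary Multi-Arm Bandit}\label{sec:mab}

We now isolate what happens at one node. Nothing in this section or the next is random. For $\theta\ge0$ and $\tau\ge1$, call a finite or infinite sequence \emph{$(\theta,\tau)$-settled at $\mu$} if every initial segment with at least $\tau$ terms has average within $\theta$ of $\mu$.

\subsection{Algorithm}

There are $K$ arms, whose rewards are arbitrary numbers in $[-R,R]$. Round $t+1$ plays an arm of largest index. An arm not yet played has index $+\infty$. The index of an arm played $u\ge1$ times is its average reward plus $B_{t,u}=c\,(t^\eta/u)^q$, where $c,q>0$ and $0<\eta<1$.

Fix $\eps\in(0,R]$ and take any $A\ge\max\{1,\,c/\eps,\,2R/c\}^{1/q}$. We use only the following two facts about the bonus:
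\begin{equation}\label{eq:bonus}
B_{t,u}\le\eps\quad\text{if }u\ge At^\eta,
\qquad\qquad
B_{t,u}\ge2R\quad\text{if }u\le t^\eta/A.
\end{equation}

\subsection{Analysis}

Let $\mu_1,\dots,\mu_K\in[-R,R]$ and $\mu_*=\max_i\mu_i$. Arm $i$ is \emph{optimal} if $\mu_i=\mu_*$, and \emph{suboptimal} otherwise. Put $D=(4RKA/\eps)^{1/(\eta(1-\eta))}$.

\begin{thm}\label{thm:mab}
Suppose that the rewards of each arm $i$ are $(\theta,\tau)$-settled at $\mu_i$, and that $\mu_*-\mu_i>2\theta+\eps$ for each suboptimal arm $i$. Then the following hold.
\begin{enumerate}
\item[A.] In the first $n$ rounds, each suboptimal arm is played at most
\[
m=\big\lceil\max\{An^\eta,\,(A\tau)^{1/\eta}\}\big\rceil
\]
times.
\item[B.] The sequence of all collected rewards is $(\theta+\eps,\,D\tau^{1/\eta})$-settled at $\mu_*$.
\end{enumerate}
\end{thm}

\section{Proof of Theorem~\ref{thm:mab}}\label{sec:proofmab}

\noindent{\bf Establishing Part A.}
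Suppose that a suboptimal arm $i$ has been played exactly $m$ times after $t<n$ rounds. Since $m\ge\tau$ and $m\ge At^\eta$, its index is at most $\mu_i+\theta+\eps<\mu_*-\theta$. Now take an optimal arm, played $u$ times so far.
\begin{itemize}
\item If $u\ge\tau$, its average, and hence its index, is at least $\mu_*-\theta$.
\item If $u<\tau$, then $u\le t^\eta/A$, because $t\ge m\ge(A\tau)^{1/\eta}$. Its index is $+\infty$ or, by \eqref{eq:bonus}, at least $-R+2R\ge\mu_*$.
\end{itemize}
In both cases arm $i$ is not played in round $t+1$. So its count does not pass $m$ in the first $n$ rounds.

\medskip
\noindent{\bf Establishing Part B.}
Let $\bar X_n$ be the average of the first $n$ collected rewards, and split $n(\bar X_n-\mu_*)$ by arm. An arm played at most $m$ times contributes at most $2Rm$ in absolute value. An arm played $u>m\ge\tau$ times is optimal by Part~A, so it contributes at most $\theta u$. Therefore
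\[
|\bar X_n-\mu_*|\le\theta+\frac{2RKm}{n}
\le\theta+4RK\max\Big\{\frac{A}{n^{1-\eta}},\,\frac{(A\tau)^{1/\eta}}{n}\Big\}.
\]
For $n\ge D\tau^{1/\eta}$ this is at most $\theta+\eps$, since $D^{1-\eta}\ge4RKA/\eps$ and $D\ge4RKA^{1/\eta}/\eps$. \qed

\section{Analysis of MCTS and Proof of Theorem~\ref{thm:mcts}}\label{sec:proofmcts}

We first summarize the randomness by one variable. We then apply Theorem~\ref{thm:mab} from the leaves to the root, and take an expectation at the end.

\subsection{Preliminary}

For a node $x$ and an edge $e=(x,a)$, put
\[
v(x)=V^{(H-|x|)}(s_x),\qquad r_e=r(s_x,a),\qquad
\mu_e=r_e+\gamma v(xa),\qquad \Delta_e=v(x)-\mu_e.
\]
Then $v(x)=\max_a\mu_{(x,a)}$ for $|x|<H$. By \eqref{eq:R}, $|\mu_e|\le R$ and $0\le\Delta_e\le2R$. The tree is finite, so we can fix $\eps\in(0,R]$ such that every positive gap $\Delta_e$ is at least $4H\eps$. Fix one $A$ as in Section~\ref{sec:mab} that serves for all of $c_1,\dots,c_H$, and the corresponding $D$.

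Draw the rewards in advance. That is, give each edge $e$ its own i.i.d.\ sequence $Y_{e,1},Y_{e,2},\dots$, and reveal $Y_{e,j}$ at the $j$th use of $e$. This does not change the law of the algorithm. Let $L$ be the least positive integer such that, for every $e$, this sequence is $(\eps,L)$-settled at $r_e$.

\begin{lem}\label{lem:L}
$L$ is almost surely finite, and $\E[L^p]<\infty$ for every $p>0$.
\end{lem}

\begin{proof}
By the inequality of \citet{hoeffding}, an average of $u$ i.i.d.\ variables in $[-R,R]$ differs from its mean by more than $\eps$ with probability at most $2\exp(-u\eps^2/(2R^2))$. Hence, for integers $\ell\ge1$,
\[
\P(L>\ell)\le2|\mE|\sum_{u\ge\ell}\exp\Big(-\frac{u\eps^2}{2R^2}\Big),
\]
which decays geometrically in $\ell$.
\end{proof}

\subsection{Recursion: From the Leaves to the Root}

Let $\tau_0=L$ and $\tau_k=D\tau_{k-1}^{1/\eta}$. This sequence is increasing, and $\tau_H$ is a constant times a power of $L$. So $\E[\tau_H]<\infty$ by Lemma~\ref{lem:L}. Let $N_e(n)$ be the number of uses of $e$ in the first $n$ simulations.

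\begin{lem}\label{lem:tree}
On every sample path with $L<\infty$, the returns at each node $x$ of depth $H-k$ are $(2k\eps,\tau_k)$-settled at $v(x)$, for $0\le k\le H$. Moreover, for all $n\ge1$,
\begin{equation}\label{eq:count}
N_e(n)\le An^\eta+\tau_H+1\qquad\text{whenever }\Delta_e>0.
\end{equation}
\end{lem}

\begin{proof}
We use induction on $k$. At a leaf $x$, every return equals $v(x)$. Let $k\ge1$, let $x$ have depth $H-k$, and let $e=(x,a)$. The child $xa$ is visited exactly when $e$ is used. So the $j$th return at $e$ is $Y_{e,j}$ plus $\gamma$ times the $j$th return at $xa$. By the induction hypothesis and $L\le\tau_{k-1}$, the returns at $e$ are $(\theta,\tau_{k-1})$-settled at $\mu_e$, with $\theta=(2k-1)\eps$.

Every positive gap is at least $4H\eps>2\theta+\eps$. Thus Theorem~\ref{thm:mab} applies, with the visits to $x$ as rounds and the edges out of $x$ as arms. Part~B gives the claim about the returns at $x$. Part~A gives \eqref{eq:count} for the edges out of $x$, because $n$ simulations visit $x$ at most $n$ times and $(A\tau_{k-1})^{1/\eta}\le\tau_k\le\tau_H$.
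\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:mcts}}\label{ssec:finish}

Along one simulation, \eqref{eq:return} and the definition of $\Delta_e$ give
\[
v(x_h)-G_h=\Delta_{e_h}-(\rho_h-r_{e_h})+\gamma\big(v(x_{h+1})-G_{h+1}\big),
\qquad v(x_H)-G_H=0.
\]
Unrolling this from the root and summing over the $n$ simulations, we obtain
\begin{equation}\label{eq:identity}
n\big(V^{(H)}(s)-\hat V_n(s)\big)=W_n-M_n,
\qquad W_n=\sum_{e=(x,a)\in\mE}\gamma^{|x|}\Delta_eN_e(n),
\end{equation}
where $M_n$ is the sum of the $nH$ terms $\gamma^h(\rho_h-r_{e_h})$. Each edge is chosen before its reward is revealed, so each of these terms has mean zero given the past. Hence $\E[M_n]=0$. By \eqref{eq:count}, almost surely
\begin{equation}\label{eq:W}
0\le W_n\le2R|\mE|\,(An^\eta+\tau_H+1).
\end{equation}
Taking expectations in \eqref{eq:identity} proves \eqref{eq:main}, with
\[
C_1=2R|\mE|A\qquad\text{and}\qquad C_2=2R|\mE|\,(\E[\tau_H]+1).
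\]
The second claim of the theorem follows from \eqref{eq:vi}. \qed

\section{Conclusion}

The convergence rate of MCTS with a polynomial bonus does not require the bonus to be a valid confidence width. It is enough that the bonus forces order $t^\eta$ plays of each action and is small beyond that. Each level of the tree then raises the settling time to a fixed power, and this preserves the finiteness of all moments. The resulting constant $C_2$ is doubly exponential in $H$. This is in line with the doubly exponential lower bound of \citet{om} for the bonus $t^{1/4}/u^{1/2}$ on undiscounted chains.

\appendix

\section{Polynomial Concentration}\label{app:conc}

The proof of \citet{sxx} also yields concentration bounds, both at the root and for a single non-stationary bandit. We recover both here.

\begin{prop}
In the setting of Theorem~\ref{thm:mcts}, let $\eta\ge1/2$. For every $\xi>0$ there is a constant $C$ such that, for all $n\ge1$ and $z\ge1$,
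\[
\P\big(n|\hat V_n(s)-V^{(H)}(s)|\ge n^\eta z\big)\le Cz^{-\xi}.
\]
\end{prop}

\begin{proof}
By \eqref{eq:W}, $n^{-\eta}W_n\le2R|\mE|(A+\tau_H+1)$, which has all moments finite by Lemma~\ref{lem:L}. The sum $M_n$ consists of $nH$ martingale differences bounded by $2R$. So the Azuma--Hoeffding inequality gives $\P(|M_n|\ge y\sqrt n)\le2\exp(-y^2/(8HR^2))$ for $y>0$. Thus $n^{-\eta}|W_n-M_n|$ has its $\xi$th moment bounded uniformly in $n$. Now apply Markov's inequality to \eqref{eq:identity}.
\end{proof}

The next statement is the concentration part of \citet[Theorem~3]{sxx}, with tail exponent $\alpha$ in place of $\alpha-1$. Write $\bar X_{i,u}$ for the average of the first $u$ rewards of arm $i$, and $\bar X_n$ for the average of the first $n$ collected rewards.

\begin{prop}
Let $\beta>1$, $\xi>0$, $1/2\le\eta_0<1$ and $\xi\eta_0(1-\eta_0)\le\alpha<\xi(1-\eta_0)$. Consider $K$ arms with random reward sequences in $[-R,R]$, and numbers $\mu_i\in[-R,R]$ with a unique maximizer $i_*$. Suppose that
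\[
\P\big(u|\bar X_{i,u}-\mu_i|\ge u^{\eta_0}z\big)\le2\beta z^{-\xi}
\qquad\text{for all $i$, $u\ge1$ and $z\ge1$}.
\]
Use the bonus $\beta^{1/\xi}t^{\alpha/\xi}/u^{1-\eta_0}$, and put $\eta=\alpha/(\xi(1-\eta_0))$. Then
\[
\P\big(n|\bar X_n-\mu_*|\ge n^\eta z\big)\le Cz^{-\alpha}
\qquad\text{for all $n\ge1$ and $z\ge1$},
\]
where $C$ depends only on $R,K,\beta,\xi,\alpha,\eta_0$ and the smallest gap $\Delta=\min_{i\ne i_*}(\mu_*-\mu_i)$.
\end{prop}

\begin{proof}
We have $\eta_0\le\eta<1$ and $\alpha<\xi$, so the case $K=1$ is immediate. Let $K\ge2$. The bonus has the form of Section~\ref{sec:mab}, with $q=1-\eta_0$. Take $\theta=\eps=\Delta/4$, and let $\tau$ be the least positive integer for which every arm $i$ is $(\theta,\tau)$-settled at $\mu_i$.

Put $\lambda=1+\theta/(4R)$. If $w\le u\le\lambda w$, then $|\bar X_{i,u}-\bar X_{i,w}|\le2R(u-w)/u\le\theta/2$. So a deviation larger than $\theta$ at some $u\ge\ell$ forces a deviation larger than $\theta/2$ at one of the points $w=\lceil\ell\lambda^j\rceil$, $j\ge0$. The hypothesis also holds trivially for $0<z<1$. Hence, for integers $\ell\ge1$,
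\[
\P(\tau>\ell)\le2K\beta\,(2/\theta)^\xi\sum_{j\ge0}(\ell\lambda^j)^{-q\xi}=O(\ell^{-q\xi}).
\]
Since $\eta q\xi=\alpha$, this gives $\P(\tau^{1/\eta}>y)=O(y^{-\alpha})$.

The first $n$ collected rewards are obtained from the first $n$ rewards of arm $i_*$ by replacing one term for each suboptimal play. By Part~A of Theorem~\ref{thm:mab},
\[
n^{1-\eta}|\bar X_n-\mu_*|\le n^{1-\eta_0}|\bar X_{i_*,n}-\mu_*|+2RK\big(A+(A\tau)^{1/\eta}+1\big).
\]
Uniformly in $n$, the two terms on the right have tails $O(z^{-\xi})$ and $O(z^{-\alpha})$.
\end{proof}

\section{Sharpness of the Rate}\label{app:sharp}

Let $\mS=[0,1]$ and $H=1$. There are two actions, and both lead to state $0$. In state $s$ they pay the deterministic rewards $s$ and $0$. Then $V^*(s)=s$, and we take $\hat V=V^*$, so that $\eps_0=0$.

Fix $s>0$ and a deterministic rule for ties. Let $T_i(n)$ count the uses of action $i$ in $n$ simulations. The error is $sT_2(n)/n$, so $T_2(n)=O(n^\eta)$ by Theorem~\ref{thm:mcts}. Let $t+1\le n$ be the last simulation that uses action~1. Both $t$ and $T_1(t)$ are $(1-o(1))n$, and comparing the two indices in that simulation gives
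\[
c_1\Big(\frac{t^\eta}{T_2(t)}\Big)^q\le s+c_1\Big(\frac{t^\eta}{T_1(t)}\Big)^q=s+o(1).
\]
Therefore $T_2(n)\ge(1-o(1))(c_1/s)^{1/q}n^\eta$, and
\[
V^*(s)-\hat V_n(s)\ge(1-o(1))\,c_1^{1/q}\,s^{1-1/q}\,n^{\eta-1}.
\]
So the exponent in Theorem~\ref{thm:mcts} is attained. For $q=1-\eta$, the coefficient is unbounded as $s\to0$. Hence no choice of $c_1$ makes the constant in $O(n^{\eta-1})$ uniform over query states.

\end{document}
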